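\documentclass[11pt,draftcls,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}

\begin{document}

\title{The Exact Generic Minimum of the Number of Linear Regions of Piecewise Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of linear regions is a standard measure of the expressiveness of a neural network with a piecewise linear activation (PLNN). The usual lower bounds for deep PLNNs come from specially chosen weights. We ask how many regions are present for \emph{almost every} choice of parameters, and we answer exactly, for every fully connected architecture and every continuous activation with $p$ breakpoints. We give (i) an explicit polynomial $P$, depending only on the widths and on the two outermost slopes of the activation, such that this generic minimum equals $P(p)$; (ii) the exact generic minima for bounded and for unbounded regions; and (iii) a characterization of the activations for which the unbounded regions of wide deep networks come in complementary pairs. One consequence is that almost every leaky rectifier network with rapidly decreasing widths realizes nearly all conceivable activation patterns.
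\end{abstract}

\begin{IEEEkeywords}
Deep neural network, linear regions, generic parameters, hyperplane arrangement, shattering.
\end{IEEEkeywords}

\section{Introduction}
Deep neural networks with piecewise linear (PWL) activations are among the most widely used models in machine learning. Such a network cuts its input space into convex regions and is affine on each. Counting the regions is a common way to compare depths, widths and activation functions.

Most work concerns the largest possible count. Pascanu et al.\ \cite{Pascanu} and Mont\'ufar et al.\ \cite{Montufar} showed that it grows exponentially with depth for rectifier networks. Serra et al.\ \cite{Serra} and Hinz and van de Geer \cite{Hinz} sharpened the bounds. Hu and Zhang \cite{HZ} treated activations with $p$ breakpoints. They found the exact maximum for one hidden layer, distinguished bounded from unbounded regions, and observed that the unbounded regions of a rectifier layer come in complementary pairs. Goujon et al.\ \cite{Goujon} extended the upper and lower bounds to more general PWL units.

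A maximum says little about the network one actually has. Hanin and Rolnick \cite{Hanin} therefore bounded expected counts from above, under assumptions on the parameter distribution. Lower bounds that hold under \emph{every} distribution with a density are scarce. The closest result we know is due to Tseran and Mont\'ufar \cite[Theorem 8]{Tseran}: almost every maxout network with $n_0$ inputs and $n_1$ units in its first layer has at least $\sum_{j\le n_0}\binom{n_1}{j}$ regions, of which at least $\binom{n_1-1}{n_0}$ are bounded. This bound uses only the first layer. Wei et al.\ \cite{Wei} obtain one further region for each neuron whose switching set is known to cut the domain.

This paper asks how many regions the later layers \emph{must} contribute, and which features of the activation decide this. The contributions are as follows.
\begin{itemize}
\item For every architecture and activation, we determine the largest number of regions that is guaranteed for almost all parameters. Apart from $p$, the activation enters only through a division into three types by its slopes at $\pm\infty$.
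\item We do the same for bounded and unbounded regions separately. The answer has the form of Zaslavsky's theorem \cite{Zaslavsky}: one polynomial, evaluated at $p$ and at $-p$.
\item For networks wider than their input, we show that the complementarity observed in \cite{HZ} survives depth exactly when the two outermost slopes are equal and nonzero.
\end{itemize}

\section{Preliminaries}
Let $\sigma:\R\to\R$ be continuous and PWL with breakpoints $e_1<\dots<e_p$, where $p\ge1$ and the slope changes at each $e_q$. Put $e_0=-\infty$ and $e_{p+1}=\infty$. A network with $n_0$ inputs and hidden widths $n_1,\dots,n_L\geq 1$ computes
\begin{align}
x^0=x,\qquad z^l=W^lx^{l-1}+b^l,\qquad x^l=\sigma(z^l)\qquad(1\le l\le L),
\end{align}
followed by an affine output layer. It has $N=n_1+\dots+n_L$ hidden neurons. We write $z_i(x)$ and $b_i$ for the pre-activation and bias of neuron $i$, and $z_I=(z_i)_{i\in I}$ for a set $I$ of neurons.

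For an activation pattern $s\in\{1,\dots,p+1\}^N$, the set
\begin{align}
\{x\in\R^{n_0}:\ e_{s_i-1}<z_i(x)<e_{s_i}\ \text{for all } i\}
\end{align}
is an open convex polyhedron. If it is nonempty we call it a \emph{region}. Thus we count activation patterns, as in \cite{Serra,HZ}. When $\sigma$ has no flat piece, the regions of almost every network are also the maximal connected open sets on which it is affine (Lemma~\ref{lem:open}).

``Almost every'' refers to Lebesgue measure. For fixed $\sigma$, the sets of parameters considered below are semialgebraic. They are therefore measurable, and they have positive measure exactly when they have nonempty interior.

Let $r_-$ and $r_+$ be the slopes of $\sigma$ on $(-\infty,e_1)$ and $(e_p,\infty)$. Define $\bar\sigma(z)=r_-z$ for $z\le0$ and $\bar\sigma(z)=r_+z$ for $z\ge0$. Let $\bar z_i$ be the pre-activations of the network with the same weights, zero biases and activation $\bar\sigma$. They are positively homogeneous. Since $\sigma-\bar\sigma$ is bounded and $\bar\sigma$ is Lipschitz,
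\begin{align}\label{eq:bdd}
z_i-\bar z_i\ \text{ is bounded on }\R^{n_0}\text{ for every neuron } i.
\end{align}

\section{Shallow PLNNs}
For one hidden layer the answer is classical. Almost every layer of $n$ neurons on $\R^d$ attains the maximum of \cite[Theorem 1]{HZ}, which after collecting terms reads
\begin{align}\label{eq:shallow}
\mathcal R(d,n)=\sum_{j=0}^{d}\binom nj p^j .
\end{align}
This is the sum of $p^{|I|}$ over the sets $I$ of neurons whose pre-activations can be given arbitrary values simultaneously, namely those with $|I|\le d$. In a deep network the count varies from one open set of parameters to another. We will see that this reading of \eqref{eq:shallow} still gives the smallest generic value.

\section{Deep PLNNs}
\subsection{Problem Definitions}
The \emph{generic minimum} of a count is the largest integer $m$ such that the count is at least $m$ for almost all parameters. We divide the activations into three types.
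\begin{itemize}
\item Type I: $r_-r_+\le0$. Examples are the rectifier, the absolute value and hard tanh.
\item Type II: $r_-r_+>0$ and $r_-\ne r_+$. An example is the leaky rectifier.
\item Type III: $r_-=r_+\ne0$. An example is soft thresholding.
\end{itemize}

For a set $I$ of neurons, let $I_l$ be its part in layer $l$ and $j_l=|I_l|$, with $I_0=\emptyset$ and $j_0=0$. The empty set is \emph{admissible}. A nonempty set $I$ whose last occupied layer is $t$ is \emph{admissible} if
\begin{align}
\text{Type I:}\quad& t=1\ \text{ and }\ j_1\le n_0;\label{eq:I}\\
\text{Type II:}\quad& j_l+n_{l+1}\le n_l\ \ (0\le l\le t-2)\ \text{ and }\ j_{t-1}+j_t\le n_{t-1};\label{eq:II}\\
\text{Type III:}\quad& j_l+j_{l+1}+\dots+j_L\le n_l\ \ (0\le l\le L).\label{eq:III}
\end{align}
In each type, subsets of admissible sets are admissible. Admissibility depends only on $(j_1,\dots,j_L)$, and we put
\begin{align}
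P(y)=\sum_{I\ \mathrm{admissible}}y^{|I|}=\sum_{(j_1,\dots,j_L)\ \mathrm{admissible}}\ \prod_{l=1}^L\binom{n_l}{j_l}y^{j_l}.
\end{align}

\subsection{Number of Linear Regions}
The first lemma says that the neurons of an admissible set can almost always be controlled independently.

\begin{lemma}\label{lem:coord}
Let $n_1\ge n_0=d$. Every maximal admissible set has $d$ elements. For almost all weights and every such set $I$, the map $\bar z_I:\R^d\to\R^d$ is a homeomorphism, and $z_I:\R^d\to\R^d$ is onto for all biases.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:coord}.
\end{IEEEproof}

For Type II the proof solves backward through the layers, an idea used for pyramidal leaky rectifier networks by Nguyen et al.\ \cite{Nguyen}. The second lemma is a transversality statement. For rectifiers, statements of this kind are known \cite{Hanin,Grigsby,Masden}.

\begin{lemma}\label{lem:open}
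For all weights and almost all biases, the following holds at every input $x$. If $T$ is the set of neurons whose pre-activation at $x$ is a breakpoint, then the image under $z_T$ of each neighborhood of $x$ is a neighborhood of $z_T(x)$. Moreover, if $\sigma$ has no flat piece, then for almost all parameters the regions are the maximal connected open sets on which the network is affine.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:open}.
\end{IEEEproof}

The third lemma says that a single network can lose control of all other sets at once. Let $\bar e=\max_{1\le q\le p}|e_q|$, and for $\epsilon\in\{\pm1\}^I$ let
\begin{align}
\Omega(I,\epsilon)=\{x:\ \epsilon_iz_i(x)\ge-\bar e\ \text{ for all } i\in I\}.
\end{align}
We call $I$ \emph{blocked} if $\Omega(I,\epsilon)$ is empty for some $\epsilon$.

\begin{lemma}\label{lem:block}
On a set of parameters of positive measure, every set of neurons that is not admissible is blocked. For Type III, this holds for every choice of weights and a nonempty open set of biases.
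\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:block}.
\end{IEEEproof}

These lemmas lead to the main result.

\begin{theorem}\label{thm:main}
Consider any activation $\sigma$ with $p$ breakpoints and any widths $n_0,\dots,n_L$. Put $B=(-1)^{n_0}P(-p)$ if $n_1\ge n_0$, and $B=0$ otherwise. The generic minima of the numbers of regions, bounded regions and unbounded regions are, respectively,
\begin{align}
P(p),\qquad B,\qquad P(p)-B .
\end{align}
All three values are attained together on a nonempty open set of parameters.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
The positions of the breakpoints, the inner slopes and the size of the leak play no role. For example, a leaky rectifier network with two inputs and three layers of width two has $P(y)=1+6y+11y^2$. Almost every such network has at least $6$ bounded and $12$ unbounded regions, and neither number can be raised.
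\end{remark}

\subsection{Pyramidal, Square and Wide Networks}
\begin{corollary}\label{cor}
The generic minimum $P(p)$ has the following properties.
\begin{enumerate}
\item Let $\sigma$ have Type II or III, let $n_1\le n_0$, and let $n_{l+1}\le(\frac1{p+1}-\varepsilon)n_l$ for $1\le l<L$, where $\varepsilon>0$. Then
\begin{align}
P(p)\ge(p+1)^N\Big(1-\sum_{l=1}^{L-1}\exp(-2\varepsilon^2n_l)\Big).
\end{align}
\item If $n_0=\dots=n_L=n$, then for Types I, II and III it equals, respectively,
\begin{align}
(p+1)^n,\qquad (L-1)\mathcal R(n,2n)-(L-2)(p+1)^n,\qquad \mathcal R(n,nL).
\end{align}
\item If $n_l>n_0$ for all $l\ge1$, it equals $\mathcal R(n_0,N)$ for Type III and $\mathcal R(n_0,n_1)$ otherwise.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
1) Put each neuron into $I$ independently with probability $p/(p+1)$. Then $I$ is admissible with probability $P(p)/(p+1)^N$. It is admissible whenever $n_l-j_l\ge n_{l+1}$ for $1\le l<L$. Each $n_l-j_l$ is binomial with mean $n_l/(p+1)$, so Hoeffding's inequality and a union bound give the claim.

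2) The admissible sets are the sets of at most $n$ neurons that lie, respectively, in the first layer, in two adjacent layers, or anywhere.

3) The admissible sets are the sets of at most $n_0$ neurons, taken from all layers for Type III and from the first layer otherwise.
\end{IEEEproof}

\begin{remark}
No network has more than $(p+1)^N$ regions, so the first part nearly determines the count for almost all parameters. With $784$ inputs and hidden widths $512$, $128$ and $32$, almost every leaky rectifier network has more than $(1-2\cdot10^{-7})\,2^{672}$ linear regions. With the ordinary rectifier, an open set of parameters gives only $2^{512}$ regions.
\end{remark}

\subsection{Complementary Unbounded Regions}
The \emph{complement} of a pattern $s$ is $(p+2-s_i)_i$. For $p=1$ it exchanges active and inactive neurons. The next theorem identifies when the one-layer count and complementarity of \cite[Lemma 1]{HZ} extend to wide deep networks.

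\begin{theorem}\label{thm:comp}
Let $L\ge2$ and $n_l>n_0=d$ for all $l\ge1$. The following are equivalent.
\begin{enumerate}
\item The activation has Type III.
\item Almost every network has at least $\mathcal R(d,N)$ regions, the maximum for a shallow network with the same number of neurons.
\item In almost every network, the set of patterns of unbounded regions is closed under complement.
\end{enumerate}
In this case, for almost all weights and all biases, the number of unbounded regions is exactly
\begin{align}\label{eq:unb}
2\sum_{0\le j\le d-1,\ \ d-j\ \mathrm{odd}}\binom Nj p^j .
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:comp}.
\end{IEEEproof}

\section{Discussion and Conclusions}
The maximal number of regions of a deep PLNN is in general known only within bounds, but the generic minimum has an exact formula. Admissible sets have at most $n_0$ elements, so this minimum never exceeds the shallow count $\mathcal R(n_0,N)$. How much of that count depth preserves is decided by the widths and the two outermost slopes.

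Several questions remain. When $\sigma$ has a flat piece, neighboring regions may carry the same affine function, and we have not determined the generic minimum after merging them. We also do not know which counts between the generic minimum and the maximum occur on open sets. Finally, our construction uses fully connected layers, so convolutional and residual networks need a separate treatment.

\appendices
\section{Proof of Lemma \ref{lem:coord}}\label{app:coord}
\begin{IEEEproof}
Every admissible set has at most $d$ elements; for Type II this is the sum of the inequalities \eqref{eq:II}. We may assume that all square submatrices of the weight matrices are invertible.

An admissible set within the first layer can be enlarged there to $d$ elements. The map $\bar z_I$ is then given by a square submatrix of $W^1$. This settles Type I, and Type II for sets within the first layer.

\emph{Type II, $t\ge2$.} The inequality for $l=0$ forces $n_1=d$. Enlarge $I_1,\dots,I_{t-1}$ until all inequalities in \eqref{eq:II} are equalities, which happens exactly when $|I|=d$. Now prescribe the value of $\bar z_I$. The values on $I_{t-1}$ fix the outputs of those neurons. The values on $I_t$ then give an invertible linear system for the other $n_{t-1}-j_{t-1}=j_t$ outputs of layer $t-1$. Since $\bar\sigma$ is a homeomorphism of $\R$, this determines $\bar z^{t-1}$. In the same way $\bar z^{l+1}$ and the values on $I_l$ determine $\bar z^l$ for $l=t-2,\dots,1$, because $n_l-j_l=n_{l+1}$. Finally $x=(W^1)^{-1}\bar z^1$. Each step has exactly one solution, which depends continuously on the data. Hence $\bar z_I$ is a homeomorphism.

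\emph{Type III.} If $|I|<d$, adding a neuron of the first layer preserves \eqref{eq:III}. Let $|I|=d$. The map $\bar z_I$ is linear and its determinant is a polynomial in the weights, so one invertible example suffices. Choose a set $K_l\supseteq I_l$ of $j_l+\dots+j_L$ neurons in layer $l$, and let $K_0$ be the set of inputs. Match $K_l\setminus I_l$ bijectively with $K_{l+1}$ by edges of weight one, and set all other weights to zero. The entries of $\bar z_I$ are then nonzero multiples of distinct inputs.

\emph{Surjectivity.} By \eqref{eq:bdd}, $z_I\circ\bar z_I^{-1}(w)=w+g(w)$ with $g$ continuous and bounded. For any $c\in\R^d$, the map $w\mapsto c-g(w)$ has a fixed point by Brouwer's theorem. Thus $z_I$ takes the value $c$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:open}}\label{app:open}
\begin{IEEEproof}
Fix the weights. Choose a set $T$ of neurons, a vector $\eta^0\in\{e_1,\dots,e_p\}^T$, and an affine piece of $\sigma$ for each neuron outside $T$. There are finitely many such choices. Let each neuron outside $T$ apply its chosen affine function, and replace the output of each $k\in T$ by $\sigma(\eta_k)$, where $\eta\in\R^T$ is free. The pre-activation of $i\in T$ becomes
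\begin{align}
\phi_i(x,\eta)=g_i\cdot x+\sum_kc_{ik}\sigma(\eta_k)+b_i+c_i .
\end{align}
Here $k$ runs over the neurons of $T$ in layers before that of $i$. The coefficients $g_i$ and $c_{ik}$ do not depend on the biases, and $c_i$ does not depend on the biases of $T$.

Suppose $\sum_i\lambda_ig_i=0$ with $\lambda\ne0$. Then solvability of $\phi(x,\eta^0)=\eta^0$ prescribes $\sum_i\lambda_ib_i$ in terms of the biases outside $T$. This is a null set of biases, which we discard for each of the finitely many choices.

Given $x$, make the choice determined by $x$, with $\eta^0=z_T(x)$. Then $\phi(x,\eta^0)=\eta^0$, so the $g_i$ are linearly independent. For $\eta$ near $\eta^0$ there is therefore a point $x'$ near $x$ with $\phi(x',\eta)=\eta$. The neurons outside $T$ stay on their pieces near $x$, so $z_T(x')=\phi(x',z_T(x'))$. Induction on the layers gives $z_T(x')=\eta$. This proves the first claim, and shows that the union of the regions is dense.

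Now let $\sigma$ have no flat piece, and suppose the network is affine on a connected open set $U$ that meets two regions. By the independence just shown, the points with $|T|\ge2$ lie in finitely many affine subspaces of codimension at least two. Removing these leaves $U$ connected, so $U$ contains a point with $T=\{i\}$. Near that point $z_i$ is affine and nonconstant, and the first output is an affine function plus $\alpha\sigma(z_i)$. The coefficient $\alpha$ is one of finitely many polynomials in the weights. None is identically zero, since each path from $i$ to the output contributes its own monomial with a nonzero coefficient. For almost all weights $\alpha\ne0$, a contradiction. So $U$ meets only one region. By density it lies in the closure of that region, and hence, by convexity, in the region.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:block}}\label{app:block}
\begin{IEEEproof}
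Replacing $\sigma(z)$ by $-\sigma(z)$ or $-\sigma(-z)$ amounts to changing the signs of some parameters. We may therefore assume that $\sigma$ is bounded below for Type I, and that $0<r_-<r_+$ for Type II. Supersets of blocked sets are blocked.

We use the following observation repeatedly. Suppose that
\begin{align}\label{eq:rel}
\Big|\sum_{i\in I}\lambda_ig_i(z_i(x))-\gamma\Big|\le C\qquad\text{for all }x,
\end{align}
where each $g_i$ is the identity or, for Type II, may be $\sigma$. Choose signs with $\epsilon_i\lambda_i\gamma\le0$. On $\Omega(I,\epsilon)$, every term $\operatorname{sign}(\gamma)\lambda_ig_i(z_i)$ is bounded above by a constant depending only on $\lambda_i$ and $\sigma$. Hence $I$ is blocked once $|\gamma|$ exceeds a threshold depending only on $\lambda$, $C$ and $\sigma$.

\emph{Type I.} Take $W^2,\dots,W^L$ with positive entries, and take $b^2,\dots,b^L$ so large that $z_i>\bar e$ everywhere for all neurons after the first layer. Every set containing such a neuron is blocked. For a set of more than $n_0$ neurons of the first layer, the corresponding rows of $W^1$ are dependent. This gives \eqref{eq:rel} with $C=0$, $\lambda\ne0$ and $\gamma=\sum_i\lambda_ib_i$. It remains to keep $b^1$ outside finitely many slabs.

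\emph{Type III.} Fix any weights. The network with activation $\bar\sigma$ and biases $b$ has pre-activations $\bar z_i+\beta_i$, where $b\mapsto\beta$ is a unitriangular linear map. These differ from $z_i$ by at most a constant independent of $b$. If $I$ violates \eqref{eq:III} at $l$, then more than $n_l$ of the linear forms $\bar z_i$, $i\in I$, factor through $\R^{n_l}$. Hence $\sum_{i\in I}\lambda_i\bar z_i=0$ for some $\lambda\ne0$, and \eqref{eq:rel} holds with $\gamma=\sum_i\lambda_i\beta_i$. It remains to keep $\beta$ outside finitely many closed slabs.

\emph{Type II.} Call a vector \emph{balanced} if its entries are positive and the ratio of any two is less than $\sqrt{r_+/r_-}$. If $\lambda,u\in\R^n$ are balanced, there is $\rho>0$ with $\rho\lambda_i/u_i\in[r_-,r_+]$ for all $i$. Since $\bar\sigma(z)=\max(r_-z,r_+z)$, there is a constant $C$ such that
\begin{align}\label{eq:key}
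u\cdot\sigma(z)\ge\rho\,\lambda\cdot z-C\qquad\text{for all }z\in\R^n.
\end{align}

For all $m,n\ge1$, there is a nonempty open set of $m\times n$ matrices $W$ with these properties:
\begin{itemize}
\item[(a)] each row is a balanced vector or the negative of one;
\item[(b)] $\lambda^TW$ is balanced for some balanced $\lambda$;
\item[(c)] each set of fewer than $m$ columns is orthogonal to some balanced vector.
\end{itemize}
For $m=1$, take any balanced row. For $m\ge2$, let $\mathbf 1$ be the all-ones vector and choose $a\perp\mathbf 1$ with no zero entry. The matrix with all columns equal to $a$ satisfies (a), and satisfies (b) with $\lambda=\mathbf 1+\delta a$ for small $\delta>0$. Both conditions are open. Move the columns slightly within $\mathbf 1^\perp$ so that every set of fewer than $m$ of them is independent. Then (c) holds with the vector $\mathbf 1$. It also holds for all nearby matrices, because the projection of $\mathbf 1$ onto the orthogonal complement of independent columns varies continuously with them.

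Choose every $W^l$ in this way. For a neuron $i$, let $\epsilon_i$ be the sign of its row in (a). There are two ways to violate \eqref{eq:II}.

First suppose that $j_{t-1}+j_t>n_{t-1}$. The rows of $W^t$ indexed by $I_t$, restricted to the columns outside $I_{t-1}$, are dependent. For some $\lambda\ne0$ and some $\mu$, depending only on the weights, we get
\begin{align}
\sum_{i\in I_t}\lambda_iz_i-\sum_{k\in I_{t-1}}\mu_k\sigma(z_k)=\sum_{i\in I_t}\lambda_ib_i .
\end{align}
By \eqref{eq:rel}, $I$ is blocked if $b^t$ lies outside a slab.

Now suppose that $j_l+n_{l+1}>n_l$ for some $l\le t-2$. Fewer than $n_{l+1}$ columns of $W^{l+1}$ lie outside $I_l$. By (c) there is a balanced $\lambda$ with
\begin{align}
\lambda\cdot z^{l+1}=\sum_{k\in I_l}\mu_k\sigma(z_k)+\lambda\cdot b^{l+1}.
\end{align}
This is bounded below on $\Omega=\Omega(I_l,\operatorname{sign}\mu)$. Here $\operatorname{sign}0=1$, and $\Omega$ is the whole input space if $I_l$ is empty. By \eqref{eq:key}, (b) and induction, for every $m\ge l+1$ some balanced combination of the entries of $z^m$ is bounded below on $\Omega$. The bound depends only on the weights and on $b^1,\dots,b^m$.

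Apply this with $m=t-1$, and let $i\in I_t$. By \eqref{eq:key} and (a), $\epsilon_i(z_i-b_i)$ is bounded below on $\Omega$ in terms of the weights and $b^1,\dots,b^{t-1}$. If $\epsilon_ib_i$ is large enough, then $\epsilon_iz_i>\bar e$ on $\Omega$. In that case $I_l\cup\{i\}$ is blocked, and so is $I$.

Thus we can choose $b^1,\dots,b^L$ in turn. Each has to lie in a translated open orthant and outside finitely many slabs, which leaves a set of positive measure. In all three types, Fubini's theorem completes the proof.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{IEEEproof}
If $n_1<n_0$, write $W^1=(W',W'')$ with $W'$ square. When $W'$ is invertible, the network has the same patterns as the network with $n_1$ inputs and first matrix $W'$, and each of its regions contains a line. Replacing $n_0$ by $n_1$ does not change the admissible sets. We may therefore assume $n_1\ge n_0=d$.

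A \emph{wall} is a pair $v=(i,q)$ of a neuron and a breakpoint index. It \emph{passes through} $x$ if $z_i(x)=e_q$. Let $E$ be the set of walls. Define $h(x)\in\F^E$ by $h_{(i,q)}(x)=1$ if and only if $z_i(x)>e_q$. Then $h$ is constant on each region, and its value there, the \emph{code} of the region, determines the region.

Let $\Delta$ consist of the sets of walls whose neurons are distinct and form an admissible set. It is a simplicial complex with $P(p)$ faces, counting the empty face. By Lemma~\ref{lem:coord}, its maximal faces have $d$ elements.

\emph{Step 1: networks with at most $P(p)$ regions.} A family $\mathcal C\subseteq\F^E$ \emph{shatters} $\tau\subseteq E$ if its projection to $\F^\tau$ is onto. Pajor's inequality states that $|\mathcal C|$ is at most the number of sets shattered by $\mathcal C$ \cite{Pajor}, \cite[Theorem 2.6]{Moran}. Apply it to the codes of a network from Lemma~\ref{lem:block}. A shattered set contains at most one wall of each neuron, and its neurons cannot form a blocked set. It therefore belongs to $\Delta$. Hence there are at most $P(p)$ regions on a set of parameters of positive measure.

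It remains to show that almost every network has at least $B$ bounded and at least $P(p)-B$ unbounded regions. Fix weights as in Lemma~\ref{lem:coord} and biases as in Lemma~\ref{lem:open}.

\emph{Step 2: polynomials on the codes.} We use polynomials in the step functions $h_v$, as Varchenko and Gelfand did for hyperplanes \cite{VG}. The injectivity shown in this step is a linear-algebra form of the reverse Sauer inequality \cite{BR,Moran}.

Let $\mathcal V$ be the space of polynomials $f=\sum_{\tau\in\Delta}c_\tau X^\tau$ over $\F$, where $X^\tau=\prod_{v\in\tau}X_v$. Its dimension is $P(p)$. For $\tau\subseteq E$ and $\xi\in\F^E$, let $\partial_\tau f(\xi)$ be the sum of $f$ over the $2^{|\tau|}$ vectors that agree with $\xi$ outside $\tau$. Then $\partial_\tau X^{\tau'}=X^{\tau'\setminus\tau}$ if $\tau\subseteq\tau'$, and $\partial_\tau X^{\tau'}=0$ otherwise. Lemma~\ref{lem:open} gives the following fact.
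\begin{itemize}
\item[($*$)] If all walls of $\tau$ pass through $x$, then $\partial_\tau f(h(x))$ is a sum of values of $f$ at codes of regions whose closures contain $x$.
\end{itemize}

Let $f\ne0$, and let $\tau$ be maximal with $c_\tau=1$. Then $\partial_\tau f=1$ identically. By Lemma~\ref{lem:coord}, the walls of $\tau$ pass through a common point. By ($*$), $f$ is nonzero at the code of some region. So $\mathcal V$ embeds in the space of functions on the set of regions.

Let $\mathcal K\subseteq\mathcal V$ consist of the polynomials that vanish at the codes of all unbounded regions. Then $\mathcal K$ embeds in the functions on bounded regions, and $\mathcal V/\mathcal K$ embeds in the functions on unbounded regions. It suffices to prove that $\dim\mathcal K=B$.

If the maximal face $\tau$ above has fewer than $d$ elements, then by Lemma~\ref{lem:coord} the common points of its walls form an unbounded set. Choosing such a point outside the closures of the bounded regions shows that $f\notin\mathcal K$. Hence the map
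\begin{align}
\operatorname{top}(f)=\sum_{|\tau|=d}c_\tau\,\tau
\end{align}
is injective on $\mathcal K$. We next show that its image is the space of reduced $(d-1)$-cycles of $\Delta$ over $\F$.

\emph{Step 3: elements of $\mathcal K$ give cycles.} For a unit vector $u\in\R^d$, let $Q(u)$ be the subcube of all $\xi\in\F^E$ such that $\xi_{(i,q)}=1$ when $\bar z_i(u)>0$ and $\xi_{(i,q)}=0$ when $\bar z_i(u)<0$. By continuity, $Q(u')\subseteq Q(u)$ for $u'$ near $u$. If $|x_k|\to\infty$ and $x_k/|x_k|\to u$, then \eqref{eq:bdd} gives $z_i(x_k)/|x_k|\to\bar z_i(u)$, and so
\begin{align}\label{eq:limit}
h(x_k)\in Q(u)\quad\text{for all large }k.
\end{align}
For $\tau\in\Delta$, let $S_\tau$ be the set of unit vectors at which $\bar z_i$ vanishes for every neuron $i$ of $\tau$. By Lemma~\ref{lem:coord} and homogeneity, $S_\tau$ is homeomorphic to a sphere of dimension $d-1-|\tau|$. It is empty when $|\tau|=d$.

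Let $|\tau|=d-1$, so that $S_\tau=\{u_+,u_-\}$. Then
\begin{align}\label{eq:ridge}
\partial_\tau f=c_\tau+\sum_vc_{\tau\cup v}X_v,
\end{align}
where $v$ runs over the walls outside $\tau$ with $\tau\cup v\in\Delta$. For each such $v=(i,q)$, Lemma~\ref{lem:coord} applied to the neurons of $\tau\cup v$ gives $\bar z_i(u_+)\bar z_i(u_-)<0$. So $\partial_\tau f$ is constant on $Q(u_+)$ and on $Q(u_-)$. The two constants add up to $\sum_vc_{\tau\cup v}$, which is the coefficient of $\tau$ in the boundary of $\operatorname{top}(f)$.

Let $f\in\mathcal K$. Fix one such $v=(i,q)$, and name the two points so that $\bar z_i(u_+)>0$. By Lemma~\ref{lem:coord}, there are points $x_k$ on all walls of $\tau$ with $z_i(x_k)\to+\infty$. Every limit of their directions lies in $S_\tau$ and has $\bar z_i\ge0$, so it equals $u_+$. By ($*$), $\partial_\tau f(h(x_k))=0$ for large $k$. By \eqref{eq:limit}, the constant on $Q(u_+)$ is zero. Using $z_i(x_k)\to-\infty$, so is the constant on $Q(u_-)$. Thus $\operatorname{top}(f)$ is a cycle.

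\emph{Step 4: every cycle comes from $\mathcal K$.} Prescribe a cycle as $\operatorname{top}(f)$. We choose the other coefficients, in order of decreasing $|\tau|$, so that
\begin{align}\label{eq:goal}
\partial_\tau f=0\ \text{ on }Q(u)\qquad\text{for all }u\in S_\tau .
\end{align}
Changing $c_\tau$ adds a constant to $\partial_\tau f$, and affects $\partial_{\tau'}f$ only when $\tau'\subseteq\tau$. So it is enough to check that, when $\tau$ is reached, $\partial_\tau f$ takes a single value on $\bigcup_{u\in S_\tau}Q(u)$.

For $|\tau|=d$ there is nothing to check. For $|\tau|=d-1$, the two constants found after \eqref{eq:ridge} agree because $\operatorname{top}(f)$ is a cycle.

Let $|\tau|\le d-2$ and $u\in S_\tau$. The function $\partial_\tau f$ does not depend on the coordinates in $\tau$. Flipping any other free coordinate $v$ of $Q(u)$ changes it by $\partial_{\tau\cup v}f$. If $\tau\cup v\notin\Delta$, this is identically zero. Otherwise $u\in S_{\tau\cup v}$, and it vanishes on $Q(u)$ by \eqref{eq:goal} for $\tau\cup v$. Hence $\partial_\tau f$ is constant on $Q(u)$. That constant is locally independent of $u\in S_\tau$, because $Q(u')\subseteq Q(u)$ for nearby $u'$. Since $S_\tau$ is connected, it is independent of $u$.

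For $\tau=\emptyset$, \eqref{eq:goal} says that $f$ vanishes on every $Q(u)$. By \eqref{eq:limit}, the code of each unbounded region lies in some $Q(u)$. Thus $f\in\mathcal K$, and we have shown that $\dim\mathcal K=\dim\tilde H_{d-1}(\Delta;\F)$.

\emph{Step 5: the homology of $\Delta$.} Call a complex \emph{$k$-spherical} if its faces have at most $k$ elements and its reduced homology over $\F$ vanishes below degree $k-1$. We use three standard facts.
\begin{itemize}
\item The independent sets of a matroid of rank $k$ form a shellable, hence $k$-spherical, complex \cite{Bjorner}.
\item The join of a $k$-spherical and a $k'$-spherical complex is $(k+k')$-spherical, by the K\"unneth formula.
\item If two complexes and their intersection are $k$-spherical, so is their union, by the Mayer--Vietoris sequence.
\end{itemize}

We claim that $\Delta$ is $d$-spherical. For Types I and III, $\Delta$ is defined by upper bounds on $|\tau\cap S|$, where $S$ is either the set of walls of one neuron or the set of walls of all layers from some $l$ on. Any two of these sets $S$ are nested or disjoint, so $\Delta$ is a laminar matroid, of rank $d$. For Type II with $n_1>d$, the complex is the same as for Type I.

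Consider Type II with $n_1=d$. Let $Y_l$ be the set of neurons in layer $l$. For a set $Y$ of at least $k$ neurons, let $U_k(Y)$ consist of the sets of at most $k$ walls of distinct neurons of $Y$. This is a matroid of rank $k$. Let $\Delta_l$ be the complex of the architecture with $n_l$ inputs and hidden layers $Y_l,\dots,Y_L$, so that $\Delta=\Delta_1$.

We have $\Delta_L=U_{n_L}(Y_L)$. If $n_{l+1}>n_l$, then $\Delta_l=U_{n_l}(Y_l\cup Y_{l+1})$. Otherwise \eqref{eq:II} gives
\begin{align}
\Delta_l=U_{n_l}(Y_l\cup Y_{l+1})\ \cup\ \big(U_{n_l-n_{l+1}}(Y_l)*\Delta_{l+1}\big),
\end{align}
where $*$ is the join. The two parts intersect in $U_{n_l-n_{l+1}}(Y_l)*U_{n_{l+1}}(Y_{l+1})$. By descending induction, $\Delta_l$ is $n_l$-spherical. This proves the claim.

The reduced Euler characteristic now gives
\begin{align}
\dim\mathcal K=\dim\tilde H_{d-1}(\Delta;\F)=(-1)^d\sum_{\tau\in\Delta}(-1)^{|\tau|}=(-1)^dP(-p)=B.
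\end{align}
So both lower bounds hold almost everywhere. They add up to $P(p)$, and hence they are equalities almost everywhere on the set from Step 1.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:comp}}\label{app:comp}
\begin{IEEEproof}
The first two statements are equivalent by Corollary~\ref{cor}, since $\mathcal R(d,n_1)<\mathcal R(d,N)$.

For Types I and II, a single neuron $i$ of the second layer is not admissible. By Lemma~\ref{lem:block}, it is blocked on a set of parameters of positive measure. In each such network, either $s_i=1$ in all regions or $s_i=p+1$ in all regions. Unbounded regions exist, so the third statement fails.

Let $\sigma$ have Type III. Take weights as in Lemma~\ref{lem:coord} and arbitrary biases. Every set of $d$ neurons is admissible, so any $d$ of the linear forms $\bar z_i$ are independent. Call a pattern $s$ \emph{compatible} with $u\ne0$ if $s_i=p+1$ whenever $\bar z_i(u)>0$ and $s_i=1$ whenever $\bar z_i(u)<0$. By \eqref{eq:bdd}, the pattern of an unbounded region is compatible with some $u$.

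Conversely, let $s$ be compatible with $u$. The set $T=\{i:\bar z_i(u)=0\}$ has fewer than $d$ elements. Extend it to a set $I$ of $d$ neurons, and choose $w\in\R^I$ with $e_{s_i-1}<w_i<e_{s_i}$ for $i\in T$. By Lemma~\ref{lem:coord}, there are points $x_k$ with $z_I(x_k)=k\bar z_I(u)+w$. By \eqref{eq:bdd} and the invertibility of $\bar z_I$, the sequence $x_k-ku$ is bounded. So $x_k$ has pattern $s$ for large $k$, and $s$ belongs to an unbounded region.

The patterns of unbounded regions are therefore exactly the compatible patterns. Replacing $u$ by $-u$ shows that this set is closed under complement. The set also does not depend on the biases. By Lemmas~\ref{lem:open} and~\ref{lem:block} and Appendix~\ref{app:main}, for these weights some biases give exactly $P(p)-(-1)^dP(-p)$ unbounded regions, so all biases do. Since $P(y)=\sum_{j\le d}\binom Njy^j$, this number equals \eqref{eq:unb}.
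\end{IEEEproof}

\end{document}
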